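# A Short Proof of the Representer Theorem for Multi-Output Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the representer theorem of Shenouda, Parhi, Lee, and Nowak for vector-valued variation spaces. The theorem says that a regularized fit to $N$ examples with $D$ outputs is attained by a shallow network with at most $\min\{N^2,ND\}$ neurons. The proof consists of one rule for deleting a neuron, justified by the Pythagorean theorem, and one convergent subsequence in a Euclidean space. It uses no weak\* compactness, extreme points, convex hulls, or optimality conditions. At no extra cost it replaces $N^2$ by $N(N+1)/2$, and we show that ReLU networks can require this many neurons. The same rule also yields the sharp sparsity bound for the multi-task lasso.

## 1. Introduction

Variation spaces describe shallow neural networks of unlimited width whose weights have finite total size. For a single output, it is well known that $N$ neurons suffice to solve a regularized fitting problem with $N$ examples over such a space (Bach, 2017; Parhi and Nowak, 2021). Shenouda et al. (2024) introduced the multi-output space that corresponds to weight decay. Their main result, Theorem 5 of that paper, is that $\min\{N^2,ND\}$ neurons suffice for $D$ outputs. In particular, the width stays bounded as the number of outputs grows.

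Their proof has three stages. Singer's representation theorem and the Banach–Alaoglu theorem produce an optimal measure. An abstract representer theorem, with Werner's description of the extreme points of the unit ball of vector measures, reduces it to $ND$ atoms. A separate theorem on the multi-task lasso then gives $N^2$. That theorem is proved by a projection, two applications of Carathéodory's theorem, and the KKT conditions.

We replace these stages with one observation. The cost of a network does not increase when a linear contraction is applied to its outputs. So a deletion need not preserve the matrix $Z$ of outputs on the data. It is enough that the $N\times N$ Gram matrix $Z^TZ$ does not decrease, because a contraction then restores $Z$.

### 1.1 Organization and Main Contributions

In Section 2 we recall the definitions. In Section 3 we prove the representer theorem with the width $\min\{N(N+1)/2,ND\}$. The deletion rule applies to every network, optimal or not. We can therefore apply it along a minimizing sequence and obtain existence and sparsity from the same limit. The proof is complete at the end of Section 3.2 and quotes no result from the literature.

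In Section 4 we count dimensions more carefully to obtain a rank-dependent bound, and we give matching examples. That section and the appendices are not needed for the representer theorem. In Section 5 we compare the proof with earlier arguments and identify the ideas it borrows.

## 2. Vector-Valued Variation Spaces

Let $\sigma:\mathbb R\to\mathbb R$ be continuous. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^d$ for the unit sphere in $\mathbb R^{d+1}$, and $\bar x=(x,1)$ for $x\in\mathbb R^d$. For a finite $\mathbb R^D$-valued Borel measure $\nu$ on $\mathbb S^d$, put

$$
f_\nu(x)=\int_{\mathbb S^d}\sigma(w^T\bar x)\,d\nu(w),
\qquad
\|\nu\|_{\mathcal M}=\sup\sum_k\|\nu(A_k)\|,
$$

where the supremum is over finite Borel partitions $(A_k)$ of $\mathbb S^d$. The variation space $\mathcal V=\mathcal V_\sigma(\mathbb R^d;\mathbb R^D)$ consists of the functions $f_\nu$, with the norm

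$$
\|f\|_{\mathcal V}=\inf\{\|\nu\|_{\mathcal M}: f=f_\nu\}.
$$

A *network* with $K$ neurons is a list $\theta=(v_k,w_k)_{k=1}^K$ in $\mathbb R^D\times\mathbb S^d$. Its function and its *cost* are

$$
f_\theta(x)=\sum_{k=1}^K v_k\,\sigma(w_k^T\bar x),
\qquad
C(\theta)=\sum_{k=1}^K\|v_k\|.
$$

We need two immediate consequences of the definitions:

$$
\|f_\theta\|_{\mathcal V}\le C(\theta),
\qquad
\Big\|\int g\,d\nu\Big\|\le \sup|g|\cdot\|\nu\|_{\mathcal M}
\quad\text{for bounded Borel } g.
\tag{1}
$$

For the first, take $\nu=\sum_k v_k\delta_{w_k}$. The second is the triangle inequality when $g$ is simple, and it passes to uniform limits.

## 3. The Representer Theorem

Fix data $(x_1,y_1),\dots,(x_N,y_N)\in\mathbb R^d\times\mathbb R^D$ and a loss $\mathcal L$ with values in $\mathbb R\cup\{+\infty\}$. Set

$$
L(f)=\sum_{i=1}^N\mathcal L(y_i,f(x_i)),
\qquad
M=\min\Big\{\frac{N(N+1)}2,\;ND\Big\}.
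$$

**Theorem 1.** *Let $\lambda>0$, and let each $\mathcal L(y_i,\cdot)$ be lower semicontinuous and bounded below. Then the infimum*

$$
J^\star=\inf_{f\in\mathcal V}\;L(f)+\lambda\|f\|_{\mathcal V}
\tag{2}
$$

*is attained by $f_\theta$ for a network $\theta$ with at most $M\le\min\{N^2,ND\}$ neurons. This network can be chosen with $\|f_\theta\|_{\mathcal V}=C(\theta)$.*

The loss need not be convex, and $\sigma$ need not be homogeneous. The lower bound on the loss is implicit in the original theorem, and Remark 3 shows that it costs no generality.

### 3.1 Deleting a Neuron

Let $\phi(w)=(\sigma(w^T\bar x_i))_{i=1}^N\in\mathbb R^N$. The outputs of a network on the data form the $D\times N$ matrix

$$
[\,f_\theta(x_1)\ \cdots\ f_\theta(x_N)\,]=\sum_k v_k\,\phi(w_k)^T.
$$

**Lemma 2.** *Let $Z=\sum_{k=1}^K Z_k$, where $Z_k=v_k\phi_k^T$ with $v_k\in\mathbb R^D$ and $\phi_k\in\mathbb R^N$. Suppose that the matrices*

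$$
S_k=Z^TZ_k+Z_k^TZ,\qquad k=1,\dots,K,
$$

*are linearly dependent, as they always are when $K>M$. Then there are $v_1',\dots,v_K'\in\mathbb R^D$, at least one of them zero, such that*

$$
\sum_k v_k'\phi_k^T=Z
\qquad\text{and}\qquad
\sum_k\|v_k'\|\le\sum_k\|v_k\|.
$$

**Proof.** The linear map $X\mapsto Z^TX+X^TZ$ sends $D\times N$ matrices to symmetric $N\times N$ matrices, so its rank is at most $M$. Hence the $S_k$ are dependent when $K>M$.

We may assume that no $v_k$ is zero. Choose $c\ne0$ with $\sum_k c_kS_k=0$, and fix its sign so that $\sum_k c_k\|v_k\|\ge0$. Some $c_k$ is then positive, so we can scale $c$ to have $\max_k c_k=1$.

Put $\Delta=\sum_k c_kZ_k$. For every $a\in\mathbb R^N$ we have $2\langle Za,\Delta a\rangle=a^T(\sum_k c_kS_k)a=0$, and therefore

$$
\|(Z-\Delta)a\|^2=\|Za\|^2+\|\Delta a\|^2\ge\|Za\|^2.
$$

Thus $(Z-\Delta)a\mapsto Za$ is a well-defined linear map of norm at most one on the range of $Z-\Delta$. Extending it by zero on the orthogonal complement gives a contraction $T$ of $\mathbb R^D$ with $T(Z-\Delta)=Z$.

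Set $v_k'=(1-c_k)Tv_k$. This vector is zero when $c_k=1$, and

$$
\sum_k v_k'\phi_k^T=T(Z-\Delta)=Z,
\qquad
\sum_k\|v_k'\|\le\sum_k(1-c_k)\|v_k\|\le\sum_k\|v_k\|.
\qquad\blacksquare
$$

### 3.2 Proof of Theorem 1

If $J^\star=+\infty$, take the zero network. Otherwise, choose measures $\nu_n$ with $L(f_{\nu_n})+\lambda\|\nu_n\|_{\mathcal M}\to J^\star$. Since $L$ is bounded below, there is a constant $B$ with $\|\nu_n\|_{\mathcal M}\le B$ for all $n$.

**Step (i): Discretize.** Fix $n$. As $\phi$ is uniformly continuous, there are a finite Borel partition $(A_k)$ of $\mathbb S^d$ and points $w_k\in A_k$ such that $\|\phi(w)-\phi(w_k)\|\le1/n$ for $w\in A_k$. Let $\theta_n$ be the network with neurons $(\nu_n(A_k),w_k)$. The definition of $\|\cdot\|_{\mathcal M}$ and the second inequality in (1) give

$$
C(\theta_n)\le\|\nu_n\|_{\mathcal M},
\qquad
\|f_{\theta_n}(x_i)-f_{\nu_n}(x_i)\|\le B/n
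\quad(i=1,\dots,N).
\tag{3}
$$

**Step (ii): Delete.** While $\theta_n$ has more than $M$ neurons, apply Lemma 2 and discard a neuron with zero output weight. This preserves (3). After padding with zero neurons, every $\theta_n$ lies in the compact set $(\{v:\|v\|\le B\}\times\mathbb S^d)^M$.

**Step (iii): Take a limit.** Pass to a subsequence along which $\theta_n\to\theta$. Then $C(\theta_n)\to C(\theta)$, and (3) gives $f_{\nu_n}(x_i)\to f_\theta(x_i)$ for each $i$. By (1), lower semicontinuity, and (3),

$$
J^\star
\le L(f_\theta)+\lambda\|f_\theta\|_{\mathcal V}
\le L(f_\theta)+\lambda C(\theta)
\le\liminf_n\big(L(f_{\nu_n})+\lambda C(\theta_n)\big)
\le J^\star.
$$

Equality holds throughout, which proves both assertions. $\blacksquare$

### 3.3 Hypotheses and Weight Decay

**Remark 3.** The original proof takes the loss to be nonnegative when it restricts the search to a ball. Some such hypothesis is necessary: the ReLU with $\mathcal L(y,z)=-\|z\|^2$ has $J^\star=-\infty$. We used it only to make $J^\star$ finite and the $\nu_n$ bounded. If (2) has a solution $f$ of finite value, we can instead choose $\nu_n$ with $f_{\nu_n}=f$ and $\|\nu_n\|_{\mathcal M}\to\|f\|_{\mathcal V}$, and Steps (i)–(iii) apply unchanged. So the conclusion holds for every lower semicontinuous loss for which (2) has a solution at all.

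**Corollary 4.** *In the setting of Theorem 1, suppose that $\sigma(\gamma t)=\gamma\sigma(t)$ for all $\gamma>0$ and $t\in\mathbb R$. If $K\ge M$, then*

$$
\min_{v_k\in\mathbb R^D,\;w_k\in\mathbb R^{d+1}}
L\Big(x\mapsto\sum_{k=1}^K v_k\sigma(w_k^T\bar x)\Big)
+\frac\lambda2\sum_{k=1}^K\big(\|v_k\|^2+\|w_k\|^2\big)
\tag{4}
$$

*equals $J^\star$, and the function realized by any minimizer solves (2).*

**Proof.** Neurons with $w_k=0$ contribute nothing. Normalizing the other $w_k$ gives a network $\theta$ that realizes the same function, with

$$
C(\theta)=\sum_k\|v_k\|\|w_k\|\le\tfrac12\sum_k\big(\|v_k\|^2+\|w_k\|^2\big).
$$

By (1), the objective in (4) is at least $L(f_\theta)+\lambda\|f_\theta\|_{\mathcal V}\ge J^\star$. The network of Theorem 1 attains $J^\star$ once each nonzero neuron is rescaled to have $\|v_k\|=\|w_k\|$ and all other weights are set to zero. $\blacksquare$

## 4. Data-Dependent Bounds and Sharpness

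### 4.1 Sparsity for the Multi-Task Lasso

The matrices in Lemma 2 lie in a smaller space when the features or outputs have low rank. For $0\le s\le r$, let

$$
P(r,s)=\{(i,j):1\le i\le s,\ i\le j\le r\},
\qquad
m(r,s)=|P(r,s)|=rs-\frac{s(s-1)}2.
$$

**Theorem 5.** *Let $\Phi\in\mathbb R^{K\times N}$ have rank $r$. Let $\Psi\in\mathbb R^{D\times N}$ have rank $s$, with its rows in the row space of $\Phi$. Then*

$$
\min_{V=[v_1\,\cdots\,v_K]}\ \sum_{k=1}^K\|v_k\|
\quad\text{s.t.}\quad V\Phi=\Psi
\tag{5}
$$

*has a solution with at most $m(r,s)$ nonzero columns.*

**Proof.** The feasible set is nonempty and closed, and the objective is a norm, so solutions exist. Take one with the fewest nonzero columns, and let $\phi_k^T$ be the rows of $\Phi$. By Lemma 2, applied to the nonzero columns, the matrices

$$
S_k=(\Psi^Tv_k)\phi_k^T+\phi_k(\Psi^Tv_k)^T,\qquad v_k\ne0,
$$

are linearly independent. Choose a basis $b_1,\dots,b_r$ of the row space of $\Phi$ whose first $s$ members span the row space of $\Psi$. Every $S_k$ lies in the span of the $m(r,s)$ matrices $b_ib_j^T+b_jb_i^T$ with $(i,j)\in P(r,s)$. $\blacksquare$

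This implies the upper bound $rs$ of Shenouda et al. (2024, Theorem 11), on which their width bounds for deep networks rest. The same count shows that the $S_k$ in Lemma 2 are dependent whenever $K>m(N,\min\{N,D\})$. Hence, for $D\le N$, Theorem 1 holds with $ND-D(D-1)/2$ in place of $M$. The number $m(r,s)$ is classical in experimental design, as discussed in Section 5.3.

### 4.2 Sharpness

**Proposition 6.** *For all $1\le s\le r$, there is an instance of (5) with ranks $r$ and $s$ whose unique solution has $m(r,s)$ nonzero columns.*

**Proposition 7.** *Let $\sigma$ be the ReLU, $\mathcal L(y,z)=\frac12\|y-z\|^2$, $\lambda>0$, and $d=D=N$. There is a dataset for which every network with $L(f_\theta)+\lambda C(\theta)=J^\star$ has at least $N(N+1)/2$ neurons.*

Appendices A and B contain the proofs. By Proposition 7, $N(N+1)/2$ is the smallest width depending only on $N$ for which Corollary 4 holds.

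## 5. Related Work

### 5.1 Proofs of Representer Theorems

The proof of Shenouda et al. (2024, Appendices C and E) invokes the extreme-point theorems of Boyer et al. (2019) and Bredies and Carioni (2020). Dummer et al. (2025) also use extreme points for more general vector-valued spaces. These theorems cover many other regularizers and, for convex losses, describe the whole solution set. Our argument concerns the existence of a narrow solution, which is what the representer theorem asserts.

A more elementary approach applies Carathéodory's theorem to the values on the data. Bach (2017) does this for one output, and Wang et al. (2023, Appendix G) obtain $ND+1$ atoms for vector measures. The shortest proof of the bound $\min\{N^2,ND\}$ that we can assemble from earlier work follows this approach. It must:

1. place the data values of a measure in a scaled convex hull of single neurons;
2. apply Carathéodory's theorem;
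3. prove that a minimizer exists;
4. remove the extra atom; and
5. project onto the span of the fitted values and count again.

In the present proof, Lemma 2 does the work of items 2, 4, and 5, and one limit does the work of items 1 and 3. The two width bounds are the dimensions of the domain and the target of a single linear map.

### 5.2 Pruning and Gram Matrices

Multiplying the terms of a sum by $1-c_k$ along a linear dependence is the standard step in the proof of Carathéodory's theorem. It is used for the lasso by Tibshirani (2013), and for the group lasso and ReLU networks by Mishkin and Pilanci (2023). In our notation, those arguments require $\Delta=0$. We require only that $Z^T\Delta$ be skew-symmetric, and we repair the outputs afterwards. We are not aware of an earlier use of this deletion rule.

The construction of $T$ is the finite-dimensional case of the factorization lemma of Douglas (1966). It extends the projection step of Shenouda et al. (2024): if $Z^T\Delta=0$, the orthogonal projection onto the range of $Z$ can serve as $T$. Discretizing an integral and then eliminating terms is familiar from quadrature theory (Davis, 1967).

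Jacot et al. (2022) apply Carathéodory's theorem to pairs of Gram matrices and obtain the width $N(N+1)$ for deep homogeneous networks. They also give an example that needs $N^2/4$ neurons. Proposition 7 follows their idea of assigning neurons to pairs of examples.

### 5.3 Optimal Experimental Design

Problem (5) is a form of the linear optimal design problem; see Sagnol and Pauwels (2019) for the connection with the group lasso. In design theory, the support bound $s(s+1)/2+s(r-s)=m(r,s)$ goes back to Chernoff (1953); see also Pukelsheim (1993, Chapter 8). We therefore do not claim the bound in Theorem 5 as new. What Section 4.1 adds is a direct derivation that needs no reformulation in terms of designs.

## 6. Conclusion

We proved the representer theorem for vector-valued variation spaces from one deletion rule and the Bolzano–Weierstrass theorem. The proof shows why the width can be bounded independently of the number of outputs: the least cost of producing $Z$ depends only on the symmetric matrix $Z^TZ$, and it is monotone in that matrix. The resulting width $N(N+1)/2$ cannot be lowered in general.

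## Appendix A. Proof of Proposition 6

Take $N=r$, $D=s$, and $\Lambda=[\,I_s\ \ 0\,]\in\mathbb R^{s\times r}$. For $p=(i,j)\in P(r,s)$, let $\phi_p$ be the positive multiple of $e_i+e_j$ for which $u_p=\Lambda\phi_p$ is a unit vector. Let $\Phi$ have the rows $\phi_p^T$, and put

$$
\Psi=\sum_p u_p\phi_p^T=\Lambda\Phi^T\Phi.
$$

The vectors $\phi_{(1,j)}$ span $\mathbb R^r$, so $\Phi$ has rank $r$ and $\Psi$ has rank $s$.

The matrices $u_p\phi_p^T$ are linearly independent. Indeed, if $(i,j)\in P(r,s)$ and $i<j$, then only the matrix indexed by $(i,j)$ has a nonzero $(i,j)$ entry. The remaining matrices are supported on distinct diagonal entries.

With $\langle\cdot,\cdot\rangle$ also denoting the Frobenius inner product, every feasible $V$ satisfies

$$
\sum_p\|v_p\|\ge\sum_p\langle v_p,\Lambda\phi_p\rangle=\langle\Lambda,\Psi\rangle=\sum_p\|u_p\|^2=m(r,s).
$$

The choice $v_p=u_p$ gives equality. Conversely, equality forces $v_p=t_pu_p$ for scalars $t_p$, and linear independence then forces $t_p=1$ for every $p$. $\blacksquare$

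## Appendix B. Proof of Proposition 7

**Step (i): The inputs.** Let $q=N+3$, and let $\mathbf 1$ denote an all-ones vector. The smallest eigenvalue of $q^2I_N-(q+1)\mathbf 1\mathbf 1^T$ is $2q+3>0$. This matrix is therefore the Gram matrix of some $x_1,\dots,x_N\in\mathbb R^N$. The vectors $\bar x_i/q$ then have Gram matrix $I-\mathbf 1\mathbf 1^T/q$.

Let $w\in\mathbb S^N$ have $\phi(w)\ne0$. Put $a=\phi(w)/q$ and $t=\mathbf 1^Ta>0$. Let $A$ be the support of $a$, and let $\ell=|A|$. The Gram matrix of $(\bar x_i/q)_{i\in A}$ has inverse $I+\mathbf 1\mathbf 1^T/(q-\ell)$, and $w^T\bar x_i/q=a_i$ for $i\in A$. So the projection of $w$ onto the span of these vectors has squared length

$$
\|a\|^2+\frac{t^2}{q-\ell}\le1.
\tag{6}
$$

**Step (ii): A bound on all features.** Let

$$
\alpha=\frac{2}{(q-1)(q-2)}\in(0,1),
\qquad
h(\ell)=\frac\alpha\ell+\frac1{q-\ell}.
$$

The function $h$ is strictly convex on $(0,q)$ and $h(1)=h(2)$. Hence $h(\ell)>h(1)$ for $3\le\ell\le N$. Let $\Lambda$ be the positive definite square root of $q^{-2}\big((1-\alpha)I+h(1)\mathbf 1\mathbf 1^T\big)$. From $t^2\le\ell\|a\|^2$ and (6) we get

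$$
\|\Lambda\phi(w)\|^2
=(1-\alpha)\|a\|^2+h(1)t^2
\le(1-\alpha)\|a\|^2+h(\ell)t^2
\le\|a\|^2+\frac{t^2}{q-\ell}
\le1.
$$

Equality holds throughout exactly when $\ell\le2$, $a$ is constant on $A$, and $w\in\operatorname{span}\{\bar x_i:i\in A\}$.

For $p=(i,j)\in P(N,N)$, let $w_p$ be the unit vector in the direction of $\bar x_i+\bar x_j$. Since

$$
(\bar x_i+\bar x_j)^T\bar x_k=q^2(\delta_{ik}+\delta_{jk})-2q,
$$

the feature $\phi_p=\phi(w_p)$ is a positive multiple of $e_i+e_j$. The equality conditions hold for $w_p$, so $u_p=\Lambda\phi_p$ is a unit vector. We conclude that $\|\Lambda\phi(w)\|\le1$ on the whole sphere, with equality if and only if $\phi(w)$ is one of the $\phi_p$.

**Step (iii): The labels.** Put $Z^\star=\sum_p u_p\phi_p^T$, and let $y_1,\dots,y_N$ be the columns of $Z^\star+\lambda\Lambda$. For a network $\theta$ with output matrix $Z$, expanding the square gives

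$$
L(f_\theta)+\lambda C(\theta)
=\kappa+\tfrac12\|Z-Z^\star\|_F^2
+\lambda\sum_k\big(\|v_k\|-\langle v_k,\Lambda\phi(w_k)\rangle\big),
$$

where $\kappa=\lambda\langle\Lambda,Z^\star\rangle+\frac{\lambda^2}{2}\|\Lambda\|_F^2$ does not depend on $\theta$. The terms after $\kappa$ are nonnegative, and they all vanish for the network $(u_p,w_p)_p$.

By (1), a network with value $J^\star$ is optimal among all networks, so these terms vanish for it too. Thus $Z=Z^\star$, and each of its nonzero neurons contributes a positive multiple of some $u_p\phi_p^T=\Lambda\phi_p\phi_p^T$. These $N(N+1)/2$ matrices are linearly independent, by the invertibility of $\Lambda$ and the argument in Appendix A. Each of them must therefore occur. $\blacksquare$
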